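# LAD estimation of nonlinear locally stable SDE without ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the Studentized least absolute deviation (LAD) estimator of the drift of a locally $\alpha$-stable SDE, $\alpha\in(0,2)$, observed at high frequency is asymptotically standard normal whatever the long-time behaviour of the solution. The horizon may be bounded or divergent, and the process may be ergodic, null recurrent, transient or explosive. The convergence is uniform in the parameter across these regimes. The drift may be nonlinear in both the state and the parameter, and the Studentization uses neither $\alpha$ nor the unknown state-dependent scale. The main tool is a self-normalized central limit theorem for the residual signs, with arbitrary measurable multipliers and no deterministic norming.

## 1 Introduction

We study inference for the parameter $\theta\in\Theta\subset\mathbb R^m$ in
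$$dX_t=a(\theta;X_t)\,dt+\sigma(X_{t-})\,dZ_t,\qquad X_0=x_0,\tag{1.1}$$
from the observations $x_k=X_{kh}$, $k=0,\dots,n$, where $h=h_n\to0$. The noise $Z$ is a pure jump, locally $\alpha$-stable Lévy process. Neither $\alpha$ nor $\sigma$ is known. The LAD estimator $\hat\theta_n$ minimizes
$$\mathbb L_n(\theta)=\sum_{k=1}^nV(x_{k-1})\,|x_k-F_h(\theta;x_{k-1})|,$$
where $F_h$ approximates the flow of the drift and $V\ge0$ is a weight.

Kulyk and Masuda [KM26] proved two limit theorems for this estimator, both at the rate $r_n=\sqrt n\,h^{1-1/\alpha}$. When the horizon $T=T_n=nh$ converges, the limit is mixed normal. When $T\to\infty$, it is normal, provided that the drift is dissipative and that $V$ offsets the heavy tails of $X$. The two cases rest on different central limit theorems, yet after Studentization the conclusions coincide. This suggests a question: *does the long-time behaviour of $X$ matter at all for the Studentized estimator?*

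For Brownian noise it does. With $a(\theta;x)=\theta x$ and $\theta=0$, the limit of the LAD $t$-statistic has a Dickey–Fuller component [Her96]. Our goal is to show that for $\alpha<2$ it does not. The result has the following features.

- No recurrence, mixing or stationarity is assumed, and the information matrix need not converge under any deterministic norming.
- The convergence is uniform in $\theta$. For the Bernoulli drift $\theta_1|x|^\kappa\operatorname{sgn}x+\theta_2x$ of [KM26], it holds around $\theta=0$, where ergodic, driftless, polynomially escaping and exponentially escaping dynamics meet.
- For drifts of power type no weight is needed. Dropping it can improve $r_n$ by a power of $T$, even in the ergodic case.
- Explicit confidence ellipsoids are obtained for every $\alpha\in(0,2)$. The covariance estimator in [KM26, Section 6] requires $\alpha>1/2$ and, for long horizons, a mixing rate.

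Earlier high-frequency results for LAD and stable quasi-likelihood estimators assume a fixed horizon or ergodicity [Mas10, Mas19, CG20]. Kawamo and Masuda [KaM26, Section 3.3] point out that, for $T\to\infty$, the asymptotics depend on the sign of the parameter already in the linear model. Limit theorems for null recurrent processes [HL03] use regeneration and regular variation.

The closest precedent is in discrete time. Knight [Kni89] obtained mixed normal limits for M-estimators in an infinite-variance random walk, because the Gaussian limit of the scores is independent of the stable limit of the walk. See [SZ15] for unstable linear autoregressions, and [DKL92] for the stationary case, where the limit is in general not mixed normal. The independence found by Knight also underlies our result, but here the path need not have any scaling limit.

Instead, we condition on the endpoints of short blocks, an idea introduced by Peligrad [Pel20] for stationary Markov chains. Two further steps are needed. An interpolation argument shows that this conditioning hardly affects sums of signs, and the normalizing matrix is selected measurably from the endpoints. The analytic input is the total variation estimate of Kulik [Kul19]. The splitting of the contrast in Section 5 follows [Pol91, KM26].

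Section 2 gives the assumptions and Section 3 the results. The proofs occupy Sections 4 to 6. Appendices A and B contain estimates for transition probabilities and trajectories.

**Conventions.** Positive constants $c,C$ may change from line to line. They are non-random and do not depend on $n$ or $\theta$. We put $\lambda=(\log n)^2$ and write $\xi\lesssim\xi'$ for $\xi\le(\log n)^C\xi'$. "Whp" means with probability tending to one. Symmetric matrices are ordered as quadratic forms, square roots are symmetric, and $u^{\otimes2}=uu^\top$. The variable $S$ has characteristic function $e^{-|\xi|^\alpha}$, density $\phi_\alpha$ and Lévy measure $\mu_\alpha$.

## 2 Setup and assumptions

The set $\Theta$ is compact and convex. To obtain uniform statements, we let the true value $\theta_n$ depend on $n$, with $\theta_n\to\theta_*\in\operatorname{int}\Theta$.

**Assumption 2.1 (Coefficients, noise and sampling).**

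1. We have $c\le\sigma\le C$. For some $\eta,\zeta\in(0,1]$ and all $|x-y|\le1$,
$$|a(\theta;x)-a(\theta;y)|\le C|x-y|^\eta,\qquad|\sigma(x)-\sigma(y)|\le C|x-y|^\zeta.$$
2. The Lévy exponent of $Z$ is $\mathrm{P.V.}\int(1-e^{i\xi z})\mu(dz)$, where $\mu=\mu_\alpha+\nu$. The signed measure $\nu$ satisfies $|\nu|(|z|\ge r)\le Cr^{-\beta}$ for $r\le1$, with $\beta\ge0$.
3. We have $\liminf T_n>0$ and $nh^{2\delta}=O(n^{-c})$ for some
$$0<\delta<\alpha^{-1}\min\{\alpha+\eta-1,\ \zeta,\ \alpha-\beta\}.$$

Since the bound on $\delta$ is strict, these are the regularity and sampling conditions of Assumptions 2.1 and 2.3 in [KM26]. For large $n$ they imply
$$\tfrac12<\delta<\min\{1,1/\alpha\},\qquad c/n\le h\le n^{-1/2},\qquad Th+nh^{2/\alpha}\le n^{-c}.\tag{2.1}$$

A *power sum* is a continuous function which is affine on $[-1,1]$ and which, on each of the two remaining half-lines, is a finite linear combination of powers $|x|^\kappa$, $\kappa\in(0,1]$. Such a function is globally Lipschitz.

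**Assumption 2.2 (Weight and growth).** The measurable weight $V$ satisfies $c\le V\le1$ on an open set $U$ and vanishes elsewhere. The gradient $g=\nabla_\theta a$ is continuous, and is Lipschitz in $\theta$ uniformly in $x\in U$. One of the following holds.

- **(B)** $g$ is bounded on $\Theta\times U$. In this case we put $p=0$.
- **(P)** $U=\mathbb R$, $\int_{|z|>1}|z|^{q_0}\mu(dz)<\infty$ for some $q_0>0$, and
$$a(\theta;x)=p_0(x)+p(x)\cdot\theta+a_0(\theta;x).$$
Here $p_0$ and the components of $p$ are power sums, and $a_0$, $\nabla_\theta a_0$ are bounded.

Let $f_t(\theta;x)$ be the maximal solution of $\dot f=a(\theta;f)$, $f_0=x$. By (A.2) below, any other solution is within $Ct^{1/\alpha+\delta}$ of it for small $t$. Put
$$\omega(u;\theta,x)=\sup\big\{|(p(y)-p(x))\cdot u|:\ |y-x|\le2h|a(\theta;x)|\big\}.$$

**Assumption 2.3 (Regressor).** The function $F_h$ is measurable. For $x\in U$, $\theta,\theta'\in\Theta$ and $u=\theta-\theta'$,
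$$|F_h(\theta;x)-f_h(\theta;x)|\le Ch^{1/\alpha+\delta},\tag{2.2}$$
$$\Big|\frac{F_h(\theta;x)-F_h(\theta';x)}h-a(\theta;x)+a(\theta';x)\Big|\le Ch^{\delta-1/2}\big(|u|+|p(x)\cdot u|\big)+C\omega(u;\theta',x).\tag{2.3}$$

**Assumption 2.4 (Identifiability).** Under $\theta_*$, almost surely there is $t<\liminf T_n$ such that
$$\iota_t:=\inf_{\theta\ne\theta_*}|\theta-\theta_*|^{-2}\int_0^t1_U(X_s)\big(a(\theta;X_s)-a(\theta_*;X_s)\big)^2ds>0.$$

The occupation measure of $X$ has no atoms, because $X$ has transition densities. So Assumption 2.4 holds if $x_0\in U$ and the functions $a(\theta;\cdot)-a(\theta_*;\cdot)$, $\theta\ne\theta_*$, and $g(\theta_*;\cdot)\cdot u$, $u\ne0$, each have at most countably many zeros.

**Example 2.1 (Trimming).** If $V$ is the indicator of a bounded open interval, (B) holds with no condition on the drift at infinity. The Euler regressor $x+ha(\theta;x)$ satisfies (2.3). It satisfies (2.2) when $\delta\le1+\eta-1/\alpha$, which is automatic for $\alpha\ge1$.

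**Example 2.2 (Exact flow).** In case (P), suppose that $a$ is uniformly Lipschitz in $x$ and $(1+|x|)|\partial_x\nabla_\theta a_0|\le C$. Then $F_h=f_h$ is admissible. Indeed, put $b=a(\theta;\cdot)-a(\theta';\cdot)$. Variation of constants gives
$$f_h(\theta;x)-f_h(\theta';x)=\int_0^h(1+O(h))\,b(f_t(\theta';x))\,dt.$$
Since $|f_t(\theta';x)-x|\le2h|a(\theta';x)|$, we have $|b(f_t(\theta';x))-b(x)|\le\omega(u;\theta',x)+Ch|u|$, and (2.3) follows. This covers $\theta_1+\theta_2x$, and also $\theta_1x+\theta_2\tanh(x-\theta_3)$ with $\theta_2$ bounded away from zero.

**Example 2.3 (Bernoulli drift).** Let $a(\theta;x)=\theta_1|x|^\kappa\operatorname{sgn}x+\theta_2x$, with $\eta=\kappa<1$ and parameters of either sign. Take the explicit solution
$$F_h(\theta;x)=\Big(e^{(1-\kappa)\theta_2h}|x|^{1-\kappa}+(1-\kappa)\theta_1\int_0^he^{(1-\kappa)\theta_2s}ds\Big)_+^{1/(1-\kappa)}\operatorname{sgn}x.$$
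For $|x|\ge2$, the argument of Example 2.2 gives (2.3). For $|x|\le2$, differentiation gives $\nabla_\theta F_h=h(g+O(h^\kappa))$. This suffices because $\delta-\frac12<\frac12-\frac{1-\kappa}\alpha<\kappa$.

## 3 Main results

### 3.1 The Studentized estimator

Write $V_k=V(x_{k-1})$, $g_k=g(\theta_n;x_{k-1})$ and $\varrho=h^{1-1/\alpha}$. Define
$$\sigma_k=\Big(\frac1h\int_0^h\sigma(f_s(\theta_n;x_{k-1}))^\alpha ds\Big)^{1/\alpha},\qquad\Gamma_n=\sum_{k=1}^nV_k^2g_k^{\otimes2},\qquad J_n=2\phi_\alpha(0)\varrho\sum_{k=1}^n\frac{V_k}{\sigma_k}g_k^{\otimes2}.$$

**Theorem 3.1.** *Under Assumptions 2.1–2.4, $\Gamma_n$ is invertible whp and*
$$\Gamma_n^{-1/2}J_n(\hat\theta_n-\theta_n)\Rightarrow N(0,I_m).$$

To make this usable, we estimate $J_n$ in the manner of Powell [Pow91]. Let $\hat g_k=g(\hat\theta_n;x_{k-1})$ and $\hat e_k=x_k-F_h(\hat\theta_n;x_{k-1})$, and put
$$\hat b_n=\frac{\operatorname{median}\{|\hat e_k|:x_{k-1}\in U\}}{\log n},\qquad\hat\Gamma_n=\sum_kV_k^2\hat g_k^{\otimes2},\qquad\hat J_n=\frac h{\hat b_n}\sum_kV_k\hat g_k^{\otimes2}1_{\{|\hat e_k|\le\hat b_n\}}.$$

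**Theorem 3.2.** *Under the same assumptions, $\hat\Gamma_n^{-1/2}\hat J_n(\hat\theta_n-\theta_n)\Rightarrow N(0,I_m)$. Consequently, if Assumption 2.4 holds at every point of a compact set $\Theta_0\subset\operatorname{int}\Theta$, then*
$$\sup_{\theta\in\Theta_0}\ \sup_{z\ge0}\Big|\mathbb P_\theta\big(|\hat\Gamma_n^{-1/2}\hat J_n(\hat\theta_n-\theta)|^2\le z\big)-\mathbb P(\chi^2_m\le z)\Big|\to0.$$

**Remark 3.1.** We do not use the dissipativity and integrability conditions of [KM26, Assumptions 3.1, 3.2], nor the regularity condition on $\nu$ in their Assumption 2.2. In other respects we ask for more. The gradient is Lipschitz rather than Hölder in $\theta$, the exponent in (2.3) is prescribed, and weights that decay gradually to zero are excluded. Thus Theorem 3.1 does not formally contain their two theorems.

The long-time behaviour still determines the rate, through $\Gamma_n$. The next statement shows what self-weighting can cost.

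**Corollary 3.1.** *Let $a(\theta;x)=-\theta|x|^\kappa\operatorname{sgn}x$ with $\kappa\in(0,1]$ and $\theta_n=\theta_*>0$. Let Assumption 2.1 hold with $\eta=\kappa$, $\nu=0$ and $T\to\infty$. With $V\equiv1$ and the exact flow as regressor,*
$$\hat\theta_n-\theta_*=O_{\mathbb P}\big(r_n^{-1}\,T^{-(1+\kappa-\alpha)/(2\alpha)}\big).$$

This model is ergodic, and the weighted estimators of [KM26, Theorem 3.2] have rate exactly $r_n$. The unweighted estimator is faster whenever $\alpha<1+\kappa$.

### 3.2 Self-normalized sums of signs

Both theorems rest on the following result, in which the multipliers are merely measurable and may depend on $n$.

**Theorem 3.3.** *Let Assumption 2.1 hold. Let $F=F_n$ be measurable with $\sup_x|F(x)-f_h(\theta_n;x)|\le Ch^{1/\alpha+\delta}$, and let $G=G_n:\mathbb R\to\mathbb R^m$ be measurable. Put*
$$s_k=\operatorname{sgn}(x_k-F(x_{k-1})),\qquad G_k=G(x_{k-1}),\qquad\Gamma=\sum_{k=1}^nG_k^{\otimes2}.$$
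*Suppose there are $c_1>0$ and non-random sets $\mathcal Q_n$ of at most $n^C$ positive definite matrices such that, whp,*

1. *$Q\le\Gamma\le n^CQ$ for some $Q\in\mathcal Q_n$;*
2. *$\max_{k\le n}G_k^\top\Gamma^{-1}G_k\le n^{-c_1}$.*

*Then $\Gamma^{-1/2}\sum_{k=1}^nG_ks_k\Rightarrow N(0,I_m)$.*

Condition 2 is a quantitative form of the leverage condition for regression with a *non-random* design [Pol91]. Condition 1 is weak: for $m=1$ it holds as soon as $|\log\Gamma|\le n^C$ whp.

## 4 Proofs, I: self-normalized sums of signs

Let $\mathcal F_k=\sigma(x_0,\dots,x_k)$ and $e_k=h^{-1/\alpha}(x_k-F(x_{k-1}))$. By Lemma A.1,
$$\|\mathcal L(e_k\mid\mathcal F_{k-1})-\mathcal L(\sigma_kS\mid\mathcal F_{k-1})\|_{TV}\le Ch^\delta,\tag{4.1}$$
where $S$ is independent of $X$. Hence $|\mathbb E[s_k|\mathcal F_{k-1}]|\le Ch^\delta$. The centered sign $\tilde s_k=s_k-\mathbb E[s_k|\mathcal F_{k-1}]$ has conditional variance $1-O(h^{2\delta})$.

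### 4.1 Two elementary tools

**Lemma 4.1.** *Let $b>0$ be non-random, and consider sums of at most $n$ terms adapted to some filtration. Each of the following holds outside an event of probability at most $Ce^{-c\lambda}$.*

1. *A martingale $M$ started at zero, with increments bounded by $b$ and predictable variation $\langle M\rangle$, satisfies $|M|\le\lambda(\langle M\rangle^{1/2}+b)$ at the terminal time.*
2. *A sum $Y$ of terms in $[0,b]$ and its compensator $Y'$ satisfy $Y\le2Y'+4\lambda^2b$ and $Y'\le2Y+4\lambda^2b$.*

*Proof.* Freedman's inequality [Fre75] gives
$$\mathbb P(|M|>z,\ \langle M\rangle\le v)\le2\exp\big(-z^2/(2v+2bz)\big).$$
Use it with $z=\lambda\sqrt v/2$ for the $O(\log n)$ values $v=4^jb^2\le4nb^2$, $j\ge0$. This proves part 1. Part 2 follows because $\langle Y-Y'\rangle\le bY'$. ∎

Since $e^{-c\lambda}$ is smaller than every power of $n$, the lemma holds whp for $n^C$ sums simultaneously. We apply it to vectors and matrices entry by entry.

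The second tool is a known perturbation bound (compare [Mat97]). It does not involve condition numbers.

**Lemma 4.2.** *If $A,B$ are positive definite and $(1-\epsilon)A^2\le B^2\le(1+\epsilon)A^2$ with $\epsilon\le1/2$, then $|B^{-1}A-I|\le C\epsilon$.*

*Proof.* Let $By=b'y$ and $Az=a'z$ with $|y|=|z|=1$. Then
$$|b'^2-a'^2|\,|y\cdot z|=|y^\top(B^2-A^2)z|\le\epsilon|Ay||Az|\le2\epsilon a'b'.$$
Hence $|y^\top(B^{-1}A-I)z|=|a'-b'|\,|y\cdot z|/b'\le2\epsilon$. Let $y$ and $z$ run through orthonormal eigenbases. ∎

### 4.2 Signs and the endpoint of a block

The next lemma is where $\alpha<2$ is essential, through $\frac12<\delta<\frac1\alpha$.

**Lemma 4.3.** *Let $1\le L\le N\le1/h$, and let $w_k$ be bounded and $\mathcal F_{k-1}$-measurable. For every starting point,*
$$\mathbb E\Big|\mathbb E\Big[\sum_{k\le N-L}w_k\tilde s_k\,\Big|\,x_N\Big]\Big|^2\le CL^{-(2\delta-1)/3}\,\mathbb E\sum_{k\le N-L}|w_k|^2.$$

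*Proof.* We may take $w_k$ scalar. For $v=v(x_N)$ put
$$c_k(v)=\mathbb E[\tilde s_kv\mid\mathcal F_{k-1}],\qquad\mathcal Sv=\Big(\sum_{k\le N-L}c_k(v)^2\Big)^{1/2}.$$

First let $|v|\le1$. Write $i=N-k$, and let $P_t$ be the semigroup of $X$. Since $\tilde s_k$ is centered,
$$c_k(v)=\mathbb E\big[\tilde s_k\{P_{ih}v(x_k)-P_{ih}v(F(x_{k-1}))\}\mid\mathcal F_{k-1}\big].$$
By Lemma A.2, the difference in braces is bounded by $\min\{2,C|e_k|^{\alpha\delta}i^{-\delta}\}$. Now (4.1) and $\mathbb E|S|^{\alpha\delta}<\infty$ give $|c_k(v)|\le C(i^{-\delta}+h^\delta)\le Ci^{-\delta}$. Summing the squares over $i\ge L$ yields
$$\|\mathcal Sv\|_{L^\infty}\le CL^{1/2-\delta}\|v\|_{L^\infty}.$$

Next, $c_k(v)=\mathbb E[\tilde s_kD_k|\mathcal F_{k-1}]$, where $D_k=\mathbb E[v|\mathcal F_k]-\mathbb E[v|\mathcal F_{k-1}]$. Stein's inequality [Ste70, Chapter IV] states that $(y_k)\mapsto(\mathbb E[y_k|\mathcal F_{k-1}])$ is bounded on $L^r(\ell^2)$ for $1<r<\infty$, with a constant depending only on $r$. Together with Burkholder's square function inequality it gives
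$$\|\mathcal Sv\|_{L^{4/3}}\le C\Big\|\Big(\sum D_k^2\Big)^{1/2}\Big\|_{L^{4/3}}\le C\|v\|_{L^{4/3}}.$$

Riesz–Thorin interpolation for the linear map $v\mapsto(c_k(v))\in\ell^2$ now gives $\|\mathcal Sv\|_{L^2}\le CL^{(1/2-\delta)/3}\|v\|_{L^2}$. Take for $v$ the conditional expectation in the statement. Then
$$\mathbb Ev^2=\mathbb E\sum w_kc_k(v)\le\Big(\mathbb E\sum w_k^2\Big)^{1/2}\|\mathcal Sv\|_{L^2},$$
and the claim follows. ∎

### 4.3 Proof of Theorem 3.3

The set $\{B:I\le B\le n^CI\}$ has a $\frac1{10}$-net of polynomial size. Enlarging $\mathcal Q_n$ accordingly, we may assume that whp
$$\hat Q\le\Gamma\le2\hat Q\quad\text{for some }\hat Q\in\mathcal Q_n.\tag{4.2}$$

*Step 1: blocks.* Assume $c_1\le1$, and put $L=\lfloor n^{c_1/16}\rfloor$ and $\ell=n^{-c_1/4}$. The $L$ sets $\{k\ge1:\lceil k/L\rceil\equiv r\bmod L\}$ partition the indices. When $\Gamma$ is invertible, the leverages $G_k^\top\Gamma^{-1}G_k$ sum to $m$; otherwise set them to zero. So one of these sets, a non-random set $\mathcal I$, has expected total leverage at most $m/L$. Therefore, whp,
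$$\sum_{k\in\mathcal I,\,k\le n}G_k^\top\Gamma^{-1}G_k\le L^{-1/2}.\tag{4.3}$$

The set $\mathcal I$ consists of runs of $L$ consecutive integers. Let $n_0=0$, and let $n_1<n_2<\cdots$ be the right ends of the runs, up to the first one that is at least $n$. Each block $(n_{j-1},n_j]$ has at most $L^2\le1/h$ elements. Put $\mathcal G=\sigma(x_{n_j}:j\ge0)$. By the Markov property, the pieces of the chain over different blocks are conditionally independent given $\mathcal G$.

For $Q\in\mathcal Q_n$, let $w_k=Q^{-1/2}G_k$ if $k\le n$ and this vector has length at most $\ell$. Otherwise let $w_k=0$. With sums over $k\in(n_{j-1},n_j]\setminus\mathcal I$, define
$$\xi_j=\sum w_k\tilde s_k,\qquad A_j=\sum w_k^{\otimes2},\qquad\pi_j=\mathbb E[\xi_j|\mathcal G]=\mathbb E[\xi_j|x_{n_{j-1}},x_{n_j}].$$
Finally, put $A_Q=\sum_jA_j$ and $C_Q=\sum_j\operatorname{Cov}(\xi_j|\mathcal G)$. The matrix $C_Q$ is $\mathcal G$-measurable.

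*Step 2: comparison of variances.* We claim that whp, for all $Q\in\mathcal Q_n$,
$$\Big|\sum_j\pi_j\Big|+|C_Q-A_Q|\le n^{-c}(1+\operatorname{tr}A_Q).\tag{4.4}$$
Call a quantity negligible if it satisfies a bound of this form. With $b=2L^2\ell\le n^{-c}$ we have $|\xi_j|,|\pi_j|\le b$ and $\operatorname{tr}A_j\le b^2$. Write $\mathbb E_j=\mathbb E[\,\cdot\,|\mathcal F_{n_{j-1}}]$. By Lemma 4.1,
$$\tau:=\sum_j\mathbb E_j\operatorname{tr}A_j\le2\operatorname{tr}A_Q+1.$$

The $\pi_j$ are martingale differences for $(\mathcal F_{n_j})$, and Lemma 4.3 gives $\sum\mathbb E_j|\pi_j|^2\le n^{-c}\tau$. By Lemma 4.1, both $\sum\pi_j$ and $\sum|\pi_j|^2$ are negligible.

Next, $|\mathbb E_j(\xi_j^{\otimes2}-A_j)|\le Ch^{2\delta}\,\mathbb E_j\operatorname{tr}A_j$. The centered terms $\xi_j^{\otimes2}-A_j$ are bounded by $Cb^2$ and have predictable variation at most $Cb^2\tau$. So $\sum\xi_j^{\otimes2}-A_Q$ is negligible.

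Finally, apply Lemma 4.1 under $\mathbb P(\cdot|\mathcal G)$, where the $\xi_j$ are independent. Part 2 gives
$$\sum\mathbb E[|\xi_j|^2|\mathcal G]\le2\sum|\xi_j|^2+1\le C(1+\operatorname{tr}A_Q).$$
Part 1 then shows that $\sum(\xi_j^{\otimes2}-\mathbb E[\xi_j^{\otimes2}|\mathcal G])$ is negligible. Since $C_Q=\sum(\mathbb E[\xi_j^{\otimes2}|\mathcal G]-\pi_j^{\otimes2})$, this proves (4.4).

*Step 3: a $\mathcal G$-measurable normalization.* Among the $Q\in\mathcal Q_n$ with $\frac12I\le C_Q\le3I$, let $Q_*$ have the largest determinant, with ties broken by a fixed ordering. This choice is $\mathcal G$-measurable. We work on the event where condition 2 and (4.2)–(4.4) hold.

For $Q=\hat Q$, condition 2 shows that no $w_k$ is truncated. By (4.3) and (4.4), $C_{\hat Q}=\hat Q^{-1/2}\Gamma\hat Q^{-1/2}+o(1)$. So $\hat Q$ is a candidate, $Q_*$ exists, and
$$\det Q_*\ge\det\hat Q\ge2^{-m}\det\Gamma.$$

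For $Q=Q_*$, the bound $C_Q\le3I$ and (4.4) force $\operatorname{tr}A_Q\le C$, and then $A_Q\ge\frac13I$. Since $A_Q\le Q^{-1/2}\Gamma Q^{-1/2}$ always holds, the eigenvalues of $Q_*^{-1/2}\Gamma Q_*^{-1/2}$ are at least $1/3$. Their product is at most $2^m$. Hence
$$\tfrac13Q_*\le\Gamma\le CQ_*.$$
It follows that no $w_k$ is truncated for $Q_*$ either, and that $\sum_{k\in\mathcal I}|w_k|^2\le CL^{-1/2}$. Thus the $\mathcal G$-measurable matrix $\tilde\Gamma=Q_*^{1/2}C_{Q_*}Q_*^{1/2}$ satisfies
$$(1-n^{-c})\tilde\Gamma\le\Gamma\le(1+n^{-c})\tilde\Gamma.\tag{4.5}$$

*Step 4: conclusion.* For $Q=Q_*$ we have whp
$$Q_*^{-1/2}\sum_{k\le n}G_ks_k=\sum_j(\xi_j-\pi_j)+\sum_j\pi_j+\sum_{k\in\mathcal I}w_k\tilde s_k+\sum_kw_k\mathbb E[s_k|\mathcal F_{k-1}].$$
The second term tends to zero by (4.4). The third is $\lesssim L^{-1/4}+\ell$ by Lemma 4.1, applied for all $Q$ at once. The fourth is $O(\sqrt nh^\delta)$ by the Cauchy–Schwarz inequality.

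The matrix $\tilde\Gamma^{-1/2}Q_*^{1/2}$ is bounded and $\mathcal G$-measurable. Given $\mathcal G$, on the event that $Q_*$ exists, the vector $\tilde\Gamma^{-1/2}Q_*^{1/2}\sum(\xi_j-\pi_j)$ is a sum of independent centered vectors. They are bounded by $Cb\to0$ and have total covariance $I_m$. Lindeberg's theorem gives $\tilde\Gamma^{-1/2}\sum G_ks_k\Rightarrow N(0,I_m)$. By (4.5) and Lemma 4.2, $\Gamma^{-1/2}\tilde\Gamma^{1/2}\to I_m$ in probability. ∎

## 5 Proofs, II: the LAD estimator

In Sections 5 and 6, the index $k$ runs over those $k\le n$ for which $x_{k-1}\in U$, and $\|\cdot\|$ is the Euclidean norm of such sequences. We use $e_k$, $s_k$, $\tilde s_k$ with $F=F_h(\theta_n;\cdot)$ on $U$ and $F=f_h(\theta_n;\cdot)$ elsewhere.

### 5.1 The design

For $\theta=\theta_n+u$ put
$$d_k(\theta)=\frac{F_h(\theta;x_{k-1})-F_h(\theta_n;x_{k-1})}h,\qquad\bar d_k(u)=g_k\cdot u.$$
In case (P), let $R_\pm$ be the least power of two that is at least $1+\max_{k<n}x_k^\pm$. In case (B), let $R_\pm=1$. We use two norms on $\mathbb R^m$:
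$$|u|_*=|u|+\max_k|p(x_{k-1})\cdot u|,\qquad|u|_R=|u|+\sup_{-2R_-\le x\le2R_+}|p(x)\cdot u|.$$

**Proposition 5.1.** *Whp the following hold, for all $u\in\mathbb R^m$ in the statements about $\bar d$, and for all $\theta=\theta_n+u\in\Theta$ in those involving $d$.*

1. *$\max_k|d_k|\le C|u|_*$, and $|u|_*\lesssim|d_k|$ for at least $n^c$ indices. The same holds for $\bar d$.*
2. *$|u|\lesssim\sqrt h\,\|d\|$ and $|u|\lesssim\sqrt h\,\|\bar d\|$.*
3. *$\|d-\bar d\|\le n^{-c}\|\bar d\|+C\sqrt n\,|u|^2$.*
4. *$R_\pm\le2^n$ and $|u|_*\le|u|_R\le n^C|u|_*$.*

*Proof.* We use Lemma B.1 and, in case (P), Lemma B.2. In case (B), all terms involving $p$ or $\omega_k=\omega(u;\theta_n,x_{k-1})$ vanish. Part 4 is Lemma B.2(3).

At the indices given by Lemma B.1 we have $|x_{k-1}|\le\lambda$. The right side of (2.3) is then at most $n^{-c}|u|$, so $|d_k|\ge|u|/(2\lambda)$. Together with the corresponding statement for $\bar d$, this proves part 2. It also proves the lower bound in part 1 when $|u|_*\le\lambda^3|u|$.

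By (2.3) and Lemma B.2(2), both $d_k$ and $\bar d_k$ equal $p(x_{k-1})\cdot u+O(|u|+n^{-c}|u|_*)$. This gives the upper bound in part 1. When $|u|_*>\lambda^3|u|$, the lower bound follows from Lemma B.2(1), applied to the set $I$ with the largest $P_I$.

For part 3, Taylor's formula, (2.3) and $|p(x_{k-1})\cdot u|\le|\bar d_k|+C|u|$ give
$$\|d-\bar d\|\le C\sqrt n|u|^2+Ch^{\delta-1/2}\big(\sqrt n|u|+\|\bar d\|\big)+C\|\omega\|.$$
By part 2, the middle term is $\lesssim(\sqrt nh^\delta+h^{\delta-1/2})\|\bar d\|$. Lemma B.2(1) gives $P_I^2\lesssim|I|^{-1}\sum_{k\in I}\bar d_k^2+|u|^2$. Hence, by Lemma B.2(2),
$$\|\omega\|^2\lesssim\sum_I\frac{P_I^2+|u|^2}{|I|}\lesssim n^{-c}\|\bar d\|^2+T|u|^2\lesssim(n^{-c}+Th)\|\bar d\|^2.$$
Now use (2.1). ∎

We have $c\|\bar d(u)\|^2\le u^\top\Gamma_nu\le\|\bar d(u)\|^2$. So part 1 gives condition 2 of Theorem 3.3 for $G=Vg(\theta_n;\cdot)$. By parts 1 and 4, $u^\top\Gamma_nu$ is within a factor $n^C$ of $|u|_R^2$. There are at most $(n+1)^2$ possible norms $|\cdot|_R$, and by John's theorem each is within a factor $\sqrt m$ of a Euclidean norm. This gives condition 1. Therefore
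$$\Gamma_n^{-1/2}\Xi_n\Rightarrow N(0,I_m),\qquad\Xi_n:=\sum_kV_kg_ks_k.\tag{5.1}$$

### 5.2 Martingale and predictable parts of the contrast

Put $v_k=\varrho d_k$, $\bar v_k=\varrho\bar d_k$ and $v^*=\max_k|v_k|$. Let $q(e,v)=|e-v|-|e|+v\operatorname{sgn}e$, so that $0\le q(e,v)\le2|v|1_{\{|e|\le|v|\}}$. Then
$$H_n(\theta):=h^{-1/\alpha}\big(\mathbb L_n(\theta)-\mathbb L_n(\theta_n)\big)=\sum_kV_k\big(q(e_k,v_k)-v_ks_k\big).$$
The conditional mean of $q(\sigma_kS,v)$ is $\Phi_k(v)=2\sigma_k^{-1}\int_0^{|v|}(|v|-y)\phi_\alpha(y/\sigma_k)\,dy$. It satisfies
$$\Phi_k(v)\ge c(|v|\wedge v^2),\qquad\Phi_k(v)=\phi_\alpha(0)v^2/\sigma_k+O(|v|^3).\tag{5.2}$$
Define
$$M_1=\sum V_kv_k\tilde s_k,\qquad M_2=\sum V_k(v_k-\bar v_k)\tilde s_k,\qquad M_3=\sum V_k\big(q(e_k,v_k)-\mathbb E[q(e_k,v_k)|\mathcal F_{k-1}]\big).$$
By (4.1),
$$\begin{aligned}H_n(\theta)&=\sum V_k\Phi_k(v_k)-M_1+M_3+O(\sqrt nh^\delta\|v\|),\\M_1&=\varrho\,u\cdot\Xi_n+M_2+O(\sqrt nh^\delta\|\bar v\|).\end{aligned}\tag{5.3}$$

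**Lemma 5.1.** *Whp, for all $\theta\in\Theta$,*
$$|M_1|\lesssim\|v\|+\frac1n,\qquad|M_2|\lesssim\|v-\bar v\|+\frac{1+v^*}n,\qquad|M_3|\lesssim\|v\|\big((v^*\wedge1)+h^\delta\big)^{1/2}+v^*+\frac1n.$$

*Proof.* First fix $\theta$. By (4.1), $\mathbb E[q(e_k,v_k)^2|\mathcal F_{k-1}]\le Cv_k^2((|v_k|\wedge1)+h^\delta)$. For each integer $|i|\le3n$, multiply the summands by the predictable indicator of $|v_k|\le2^i$, or of $|v_k-\bar v_k|\le2^i$ in the case of $M_2$. Apply Lemma 4.1 to all these sums, and use the smallest $i$ that removes no term. Such an $i$ exists on the event of Proposition 5.1. This proves the three bounds, simultaneously for any non-random set of $n^C$ parameters.

We choose this set as follows. For each possible $R$ and each $j=0,\dots,2n$, take a $2^jn^{-C_1}$-net of $\{\theta\in\Theta:\varrho|\theta-\theta_n|_R\le2^j\}$ in the norm $\varrho|\cdot|_R$. Each net needs at most $(3n^{C_1})^m$ points.

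By Proposition 5.1(1) and (4), $\varrho|\theta-\theta_n|_R\le n^Cv^*(\theta)$. So for $C_1$ large, every $\theta$ has a net point $\theta'$ with $\varrho|\theta-\theta'|_R\le n^{-3}(1+v^*(\theta))$. By (2.3), passing from $\theta'$ to $\theta$ changes each $v_k$ and $\bar v_k$ by at most $C\varrho|\theta-\theta'|_R$. The summands of $M_1,M_2,M_3$ are uniformly Lipschitz in these variables, so the bounds extend to $\theta$. ∎

### 5.3 Consistency up to logarithmic factors

**Proposition 5.2.** *Whp, $\|\bar v(\hat\theta_n)\|\lesssim1$.*

*Proof.* Take $\theta=\hat\theta_n$ and put $D=\sum(|v_k|\wedge v_k^2)$. Since $H_n(\hat\theta_n)\le0$, formulas (5.2), (5.3) and Lemma 5.1 give $D\lesssim\|v\|+1$. Also $\|v\|^2\le(1+v^*)D$, so $D\lesssim1+v^*$. By Proposition 5.1(1),
$$n^c\big(v^*\wedge(v^*)^2\big)\lesssim D\lesssim1+v^*.$$
For large $n$ this excludes $v^*\ge1$. Therefore $\|v\|^2=D\lesssim1$.

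Proposition 5.1(2) now gives $|u|\lesssim h^{1/\alpha-1/2}$, and hence $\sqrt n\varrho|u|^2\lesssim\sqrt nh^{1/\alpha}$. By Proposition 5.1(3) and (2.1),
$$\|v-\bar v\|\le n^{-c}(\|\bar v\|+1).\tag{5.4}$$
The claim follows. ∎

### 5.4 Completion of the proofs

*Proof of Theorem 3.1.* Consider all $\theta$ for which $\|\bar v\|$ is at most a fixed power of $\log n$. For these, Proposition 5.1(2) again gives
$$|u|\lesssim h^{1/\alpha-1/2}.\tag{5.5}$$
So (5.4) holds, and Proposition 5.1(1) gives $v^*\le n^{-c}$. By Lemma 5.1, $M_2$ and $M_3$ are $O(n^{-c})$. Thus (5.2) and (5.3) yield, uniformly in such $\theta$,
$$H_n(\theta_n+u)=-\varrho\,u\cdot\Xi_n+\tfrac12\varrho\,u^\top J_nu+O(n^{-c}).\tag{5.6}$$

The matrix $B_n=\varrho^{-1}\Gamma_n^{-1/2}J_n\Gamma_n^{-1/2}$ has eigenvalues in $[c,C]$. The quadratic in (5.6) is minimized at $u^\circ=J_n^{-1}\Xi_n$, and by (5.1),
$$\varrho\,\Gamma_n^{1/2}u^\circ=B_n^{-1}\Gamma_n^{-1/2}\Xi_n=O_{\mathbb P}(1).$$
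So whp $u^\circ$ satisfies (5.5), $\theta_n+u^\circ\in\Theta$, and (5.6) applies to $u^\circ$. By Proposition 5.2 it also applies to $\hat u=\hat\theta_n-\theta_n$.

The inequality $H_n(\hat\theta_n)\le H_n(\theta_n+u^\circ)$ gives $\varrho(\hat u-u^\circ)^\top J_n(\hat u-u^\circ)\le n^{-c}$. Consequently
$$\Gamma_n^{-1/2}J_n\hat u=\Gamma_n^{-1/2}\Xi_n+B_n\,\varrho\,\Gamma_n^{1/2}(\hat u-u^\circ)=\Gamma_n^{-1/2}\Xi_n+o_{\mathbb P}(1),$$
and (5.1) finishes the proof. ∎

*Proof of Corollary 3.1.* Examples 2.2 and 2.3 show that Theorem 3.1 applies. It gives $\hat\theta_n-\theta_*=O_{\mathbb P}(\varrho^{-1}\Gamma_n^{-1/2})$, so it suffices to bound $\Gamma_n$ from below.

Put $r=T^{1/\alpha}$ and fix $\epsilon>0$. For small $b>0$, with probability at least $1-\epsilon$ the process has a jump larger than $6br$ before time $T/2$. In that case $|X|$ reaches $3br$ by time $T/2$.

Consider the next $t_1=b'r^{1-\kappa}$ units of time after this first happens. Since $\alpha+\kappa>1$, we have $t_1=o(T)$. The oscillation of $\int\sigma\,dZ$ over this period is therefore $O_{\mathbb P}(t_1^{1/\alpha})=o_{\mathbb P}(r)$. While $|X|\le3br$, the drift moves the process by at most $\theta_*(3br)^\kappa t_1$, which is at most $br$ for small $b'$. Thus, with probability at least $1-2\epsilon$ for large $n$, we have $|X|\ge br$ throughout the period. On this event $h\Gamma_n\ge c_\epsilon T^{(1+\kappa)/\alpha}$, which gives the stated rate. ∎

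## 6 Estimation of the Studentizing matrices

*Proof of Theorem 3.2.* By (5.5) and Proposition 5.1(2), whp for all $u$,
$$\sum_k\big((\hat g_k-g_k)\cdot u\big)^2\le Cn|\hat u|^2|u|^2\lesssim nh^{2/\alpha}\,u^\top\Gamma_nu.\tag{6.1}$$
By (2.1) and Lemma 4.2, $\hat\Gamma_n^{-1/2}\Gamma_n^{1/2}\to I_m$ in probability.

Next, $h^{-1/\alpha}\hat e_k=e_k-v_k(\hat\theta_n)=e_k+O(n^{-c})$ uniformly in $k$. The number $N$ of indices with $x_{k-1}\in U$ is at least $n^c$. For fixed $t$, Lemma 4.1 and (4.1) give
$$\#\{k:|e_k|\le t\}=\sum_k\int_{|y|\le t/\sigma_k}\phi_\alpha(y)\,dy+o(N).$$
Taking one small and one large $t$, we see that $t_n:=h^{-1/\alpha}\hat b_n$ lies in $[c/\log n,\,C/\log n]$ whp.

Let $w_k$ be as in Section 4.3. For each $Q\in\mathcal Q_n$ and $t\in\{1/n,2/n,\dots,1\}$, apply Lemma 4.1 to the centered terms $V_k^{-1}w_k^{\otimes2}1_{\{|e_k|\le t\}}$. They are bounded by $C\ell^2$ and have predictable variation at most $C\ell^2\sum|w_k|^2$. Taking $Q=\hat Q$ and using (4.1), we get, for all these $t$ and all $u$,
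$$\sum_kV_k(g_k\cdot u)^21_{\{|e_k|\le t\}}=\frac t\varrho\,u^\top J_nu+O(t^2+n^{-c})\,u^\top\Gamma_nu.$$

The indicator of $|\hat e_k|\le\hat b_n$ lies between two such indicators with $t=t_n+O(n^{-c})$. Since $h/\hat b_n=\varrho/t_n$, this and (6.1) give
$$\varrho^{-1}\Gamma_n^{-1/2}\hat J_n\Gamma_n^{-1/2}=B_n+O(t_n+n^{-c}/t_n)=B_n+o(1)\quad\text{whp}.$$
As $\varrho\,\Gamma_n^{1/2}\hat u=O_{\mathbb P}(1)$, the first assertion follows from Theorem 3.1. The uniform assertion follows because every sequence in $\Theta_0$ has a convergent subsequence. ∎

## Appendix A. Properties of the transition probabilities

Under Assumption 2.1, the martingale problem for (1.1) is well posed, and its solution is a Markov process with transition densities [Kul19, Theorem 3.1]. We use the numbering of the arXiv version of that paper.

**Lemma A.1.** *For all $\theta\in\Theta$, $x\in\mathbb R$, $t\in(0,1]$ and every solution $f$ of $\dot f=a(\theta;f)$, $f_0=x$,*
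$$\Big\|P_t(x,\cdot)-\mathcal L\Big(f_t+\Big(\int_0^t\sigma(f_s)^\alpha ds\Big)^{1/\alpha}S\Big)\Big\|_{TV}\le Ct^\delta.\tag{A.1}$$

*Proof.* Fix $\theta$. By [Kul19, Theorem 3.2(I)], restated as [KM26, Theorem A.1], the bound holds with $f$ replaced by the solution of $\dot\chi_s=b_s(\chi_s)$, $\chi_0=x$. Here $b_s$ is a mollified drift satisfying $\sup|b_s-a|\le Cs^{1/\alpha+\delta-1}$ and $\operatorname{Lip}(b_s)\le Cs^{\delta-1}$. If $\nu$ has atoms, the continuity hypothesis of that theorem is met after removing the jumps of $Z$ larger than $1/(2\sup\sigma)$. Restoring them by interlacing changes $P_t$ by $O(t)$.

Gronwall's lemma gives $|\chi_s-f_s|\le Cs^{1/\alpha+\delta}$. The two scales therefore have ratio $1+O(t^{\zeta/\alpha})$, and (A.1) follows for this $\theta$.

It remains to show that $C$ can be chosen independently of $\theta$. Otherwise, the ratio of the two sides of (A.1) tends to infinity along some sequence of parameters, starting points, solutions and times $t_j$. For each $j$, choose a bounded interval which contains the ODE solution up to time $1$, and which the process leaves before time $1$ with probability at most $t_j$.

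Translate these intervals, together with their coefficients, so far apart that linear interpolation between them has slope at most $1$. This produces a single pair of coefficients satisfying Assumption 2.1. By uniqueness for the stopped martingale problem [EK86, Theorem 4.6.1], its transition probabilities reproduce the $j$-th one up to $O(t_j)$. This contradicts (A.1) for that pair. ∎

**Lemma A.2.** *For measurable $|v|\le1$ and $t\in(0,1]$,*
$$|P_tv(x)-P_tv(x')|\le C\,|x-x'|^{\alpha\delta}\,t^{-\delta}.$$

*Proof.* Fix $\epsilon>0$. Let $K<\infty$ be the supremum of $t^\delta|P_tv(x)-P_tv(x')|/d^{\alpha\delta}$ over $t,x,x'$, where $d=|x-x'|+\epsilon$. Put $\tau=(Md)^\alpha$ with $M\ge1$, and let $\tau_0\le1/2$ be a small constant. If $\tau>\tau_0t$, the ratio is at most $2(M^\alpha/\tau_0)^\delta$.

Suppose that $\tau\le\tau_0t$. As long as the ODE solutions from $x$ and $x'$ stay within $2\tau^{1/\alpha}$ of each other, their velocities differ by at most $C\tau^{\eta/\alpha}$. For small $\tau_0$, a continuity argument gives
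$$|f_s(x)-f_s(x')|\le|x-x'|+C\tau^{1/\alpha+\delta}\le2\tau^{1/\alpha},\qquad s\le\tau.\tag{A.2}$$
By (A.1), $P_\tau(x,\cdot)$ and $P_\tau(x',\cdot)$ are within $C\tau^\delta$ of two stable laws with the same scale, of order $\tau^{1/\alpha}$. The first is centered at $f_\tau(x)$, and the second center is within $\tau^{1/\alpha}/M$ of it.

Integrate the function $P_{t-\tau}v-P_{t-\tau}v(f_\tau(x))$ against the difference of the two kernels. Since $\epsilon\le\tau^{1/\alpha}$ and $\int|\phi_\alpha'(y)|(1+|y|)^{\alpha\delta}dy<\infty$, we obtain
$$|P_tv(x)-P_tv(x')|\le C\tau^\delta+CM^{-1}K\,t^{-\delta}\tau^\delta.$$
Altogether $K\le C_M+CM^{\alpha\delta-1}K$. Because $\alpha\delta<1$, a large $M$ gives $K\le2C_M$. Let $\epsilon\to0$. ∎

## Appendix B. Properties of the trajectories

**Lemma B.1.** *Whp, for every $\theta\in\Theta$ there are at least $1/(\lambda h)$ indices $k\le n$ such that $x_{k-1}\in U$, $|x_{k-1}|\le\lambda$ and*
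$$|a(\theta;x_{k-1})-a(\theta_n;x_{k-1})|\ge|\theta-\theta_n|/\lambda.$$
*The same holds for every $u\in\mathbb R^m$, with the last inequality replaced by $|g_k\cdot u|\ge|u|/\lambda$.*

*Proof.* The drifts $a(\theta_n;\cdot)$ converge locally uniformly to $a(\theta_*;\cdot)$, and the limiting martingale problem is well posed. So the laws of $X$ converge weakly in the Skorokhod space [JS03, Theorem IX.4.8]. We pass to almost surely convergent versions.

Fix $t<\liminf T_n$. Define $\iota_{n,t}$ like $\iota_t$, with $\theta_n$ in place of $\theta_*$ and the Riemann sum over $kh\le t$ in place of the integral. We claim that $\liminf\iota_{n,t}\ge\iota_t$. Take near-minimizers $\theta'_n$, and a subsequence along which $\theta_n'\to\theta'$ and the directions of $\theta_n'-\theta_n$ converge to a unit vector $z$. Since $U$ is open, Fatou's lemma applies. If $\theta'\ne\theta_*$, it bounds the limit from below by the quotient at $\theta'$. If $\theta'=\theta_*$, the lower bound is $\int_0^t1_U(X_s)(g(\theta_*;X_s)\cdot z)^2ds$, which is a limit of such quotients. Both are at least $\iota_t$.

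Given $\epsilon>0$, Assumption 2.4 now provides $t$, $c_\epsilon$ and $C_\epsilon$ such that $\iota_{n,t}\ge c_\epsilon$ and $\sup_{s\le t}|X_s|\le C_\epsilon$ with probability at least $1-\epsilon$ for large $n$. On this event the squared difference quotients are bounded by some $C'_\epsilon$. Hence at least $(c_\epsilon-t\lambda^{-2})/(C_\epsilon'h)$ of them exceed $\lambda^{-2}$. This proves the first claim. For the second, take $\theta=\theta_n+su$ and let $s\downarrow0$. ∎

**Lemma B.2.** *In case (P), whp the set $\{1,\dots,n\}$ can be partitioned into sets $I$ with $|I|\ge n^c$ and $\sum_I|I|^{-1}\lesssim T$, such that the following hold for all $u$ and $I$, where $P_I=\max_{k\in I}|p(x_{k-1})\cdot u|$.*

1. *At least $c|I|$ indices $k\in I$ satisfy $|p(x_{k-1})\cdot u|\ge P_I/2-C\lambda^2|u|$.*
2. *For $k\in I$, $\ \omega(u;\theta_n,x_{k-1})\lesssim(P_I+|u|)/|I|$.*
3. *$R_\pm\le2^n$ and $|u|_R\le n^C|u|_*$.*

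*Proof. The partition.* Call a jump of $Z$ large if its size exceeds $1$. Put $N_0=(Th)^{-1/2}\ge n^c$. Whp there are at most $\lambda T$ large jumps in $[0,T]$. They are separated from each other, and from $0$ and $T$, by at least $3N_0h$, except with probability $O(TN_0h)\to0$.

Cut the sequence of times $(k-1)h$ at the large jumps. Then cut each run of more than $3h^{-1/2}$ points into pieces of between $h^{-1/2}$ and $3h^{-1/2}$ points. The resulting sets satisfy $n^c\le|I|\le3h^{-1/2}$ and $\sum|I|^{-1}\le\lambda T+1+nh$.

After removal of the large jumps, $\int\sigma\,dZ$ has bounded jumps and bounded local characteristics. By the exponential martingale inequality, whp it oscillates by at most $\lambda$ on every interval of length at most $1$ in $[0,T]$.

*Parts 1 and 2.* Put $\bar a=p_0+p\cdot\theta_n$ and $P=p\cdot u$. These functions are Lipschitz with constants $C$ and $C|u|$. Fix $I$, let $y_0$ be its first observation, and solve $\dot y=\bar a(y)$. By Gronwall's lemma, the observations in $I$ are within $C\lambda$ of the points $y_{jh}$, $0\le j<|I|$.

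Since $\bar a$ is Lipschitz and $|I|h\le3\sqrt h$, we have $\bar a(y_s)=\bar a(y_0)(1+o(1))$ on this time interval. So the points $y_{jh}$ are monotone, with spacing $\Delta(1+o(1))$, where $\Delta=h|\bar a(y_0)|$. The radius in the definition of $\omega$ is at most $3\Delta+C\lambda h$.

If $|I|\Delta\le\lambda^2$, the observations in $I$ lie within $C\lambda^2$ of each other, and that radius is $\lesssim1/|I|$. Parts 1 and 2 then follow from the Lipschitz bound on $P$.

Suppose that $|I|\Delta>\lambda^2$. Since $|I|\Delta\le C\sqrt h(1+|y_0|)$, the number $|y_0|$ is large and $t:=2|I|\Delta/|y_0|\le C\sqrt h$. The interval $\mathcal J=\{y_0(1+tz):|z|\le1\}$ contains the observations in $I$, together with the neighbourhoods that define $\omega$. The points $y_{jh}$ span a subinterval $\mathcal J'$ of length at least $|\mathcal J|/8$.

Let $\kappa_1,\dots,\kappa_d$ be the distinct exponents of $p$ on the half-line containing $y_0$. The Wronskian of the functions $x^{\kappa_i}$ does not vanish at $1$. So their span has a basis $\psi_j(x)=(x-1)^j+O(|x-1|^d)$, $0\le j<d$, and $t^{-j}\psi_j(1+tz)\to z^j$ in $C^1[-1,1]$ as $t\to0$. Write $P(y_0x)=\sum_j\gamma_jt^{-j}\psi_j(x)$ and $P^*=\sup_{\mathcal J'}|P|$. Equivalence of norms on polynomials of degree less than $d$ gives
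$$\max_j|\gamma_j|+|\mathcal J|\sup_{\mathcal J}|P'|\le CP^*.\tag{B.1}$$
Thus $|P|\ge P^*/2$ at $c|I|$ of the points $y_{jh}$, and $\omega\le CP^*/|I|$. Replacing $y_{jh}$ by the corresponding observation changes $P$ by at most $C\lambda|u|$. In particular, $P_I\le P^*+C\lambda|u|$ and $P^*\le2P_I+C\lambda|u|$. Parts 1 and 2 follow.

*Part 3.* By the moment condition in (P), whp
$$W:=|x_0|+2\sup_{s\le T}\Big|\int_0^s\sigma\,dZ\Big|\le n^C.$$
Gronwall's lemma and $T\le\sqrt n$ give $R_\pm\le n^Ce^{CT}\le2^n$.

We bound $P$ on $[0,2R_+]$; the negative side is treated in the same way. If $R_+\le n^{C_2}$, where $C_2$ is a large constant, the Lipschitz bound suffices. So assume $R_+>n^{C_2}$.

Let $b$ be the coefficient of $x$ in $\bar a$ on $[1,\infty)$. There is a level $z_0\le n^C$ above which both $a(\theta_n;x)$ and $\bar a(x)$ differ from $bx$ by at most $x/(2T)$. If $b\le1/T$, integrating from the last visit below $z_0$, or from time $0$, gives
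$$X_s^+\le z_0+W+\frac2T\int_0^sX_r^+\,dr.$$
By Gronwall's lemma this contradicts $R_+>n^{C_2}$. Hence $b>1/T$.

Take the set $I$ containing the largest observation. For this set $y_0\ge R_+/4\ge z_0$, so $\Delta\ge y_0/(2n)>\lambda^2$ and $t\ge1/n$. By (B.1), the coefficients of $x\mapsto P(y_0x)$ in the basis $(x^{\kappa_i})$ are at most $Cn^dP^*$. Therefore $\sup_{[0,2R_+]}|P|\le C|u|+Cn^dP^*\le n^C|u|_*$. ∎
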